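\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Sharp channel bounds for extracting singular values by CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Feng and Zhou showed that a 2D convolutional neural network (CNN) with stride two can output the singular values of a matrix, using filters built from the singular vectors of that same matrix. We ask what a single network can do for all $d\times d$ matrices, when the number of channels is bounded and $1\times1$ convolutions are freely allowed. Estimating the largest singular value, or the nuclear norm, within a factor $\alpha\ge2$ takes $\Theta(d^2/\alpha^3)$ channels until $\alpha$ reaches order $\sqrt d$, where the requirement drops to a constant. We find the optimal factor for every Schatten norm up to constants, and for every unitarily invariant norm up to $d^{o(1)}$. Extracting all singular values of $X$ with error $\eps\|X\|_F$ takes $\Theta(\min\{d/\eps^2,d^2\})$ channels. The lower bounds come from Gromov's waist inequality and allow overlapping filters and any continuous activation. The matching networks shrink singular values recursively.
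\end{abstract}

\section{Introduction}

A deep convolutional neural network (DCNN) with downsampling describes larger and larger regions of an image by one vector of channel values each. The number of channels therefore limits which global properties of the image can reach the output. Singular values are a natural test case. They govern low rank approximation, and they depend on how distant regions of the image are aligned with one another.

Throughout, $d=2^J$ with $J\ge1$, and $[d]=\{1,\dots,d\}$. The convolution of a filter $W\in\RR^{s\times s}$ and a matrix $X\in\RR^{b\times b}$ with stride $t$ is
\[
(W\circledast_tX)_{i,j}=\sum_{u,v=1}^sW_{u,v}X_{(i-1)t+u,\,(j-1)t+v},\qquad 1\le i,j\le\lceil b/t\rceil,
\]
where entries outside $X$ are read as zero. With $z_+=\max\{z,0\}$, a layer maps channels $(h_i)$ to channels $(\sum_iW_{\ell,i}\circledast_th_i+B_\ell)_+$, where $B_\ell\in\RR$. A layer is \emph{pointwise} if its filter size and stride are both $1$.

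\begin{defn}\label{def:cnn}
Fix a filter size $s\ge2$. A stage is one layer of filter size $s$ and stride $2$, followed by finitely many pointwise layers, possibly none. The class $\C_s(d,c)$ consists of the maps on $\RR^{d\times d}$ computed by $J$ stages and an affine read-out, with at most $c$ channels in every layer.
\end{defn}

We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of $X$, continued by zeros. The Schatten norm $\|X\|_p$ is their $\ell_p$ norm, $\|X\|_F=\|X\|_2$, and $\la X,Y\ra=\tr X^TY$. The distance from $X$ to the matrices of rank at most $r$ is $\tau_r(X)=(\sum_{i>r}\sigma_i(X)^2)^{1/2}$. Constants implied by $\asymp$ and $\gtrsim$ depend only on $s$.

Universality of DCNNs was proved by Zhou \cite{Zhou} in one dimension, and approximation by 2D networks was studied by He, Li and Xu \cite{HLX}. Li, Feng and Zhou \cite{LFZ} considered networks whose stride equals their filter size, and showed that these extract any prescribed linear features. Taking the features $\la u_\ell v_\ell^T,\cdot\ra$ formed from the singular vectors of $X$, they obtained a network that outputs the singular values of $X$ \cite[Corollary 4]{LFZ}, and they proposed viewing 2D CNNs as low rank approximation schemes. That network changes with $X$. We ask how many channels are needed when the network is fixed before the matrix is seen.

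We prove three results. Theorem~\ref{thm:add} determines the number of channels needed to extract all singular values with a small additive error. Theorem~\ref{thm:schatten}, the main result, shows that the best factor within which $c$ channels estimate $\|X\|_p$ is of order
\[
\min\bigl\{d,\,(d^2/c)^{2/3}\bigr\}^{|1/2-1/p|}.
\]
Theorem~\ref{thm:general} gives the corresponding formula for an arbitrary unitarily invariant norm, up to a factor $2^{O(\sqrt{\log d})}$. The lower bounds cover the stride two networks of \cite{LFZ}. The upper bounds use pointwise layers, and we do not bound their number.

\section{Singular value extraction by DCNNs}

In this section we prove the following theorem. The two constructions behind it are used again in Section~\ref{sec:approx}.

\begin{thm}\label{thm:add}
Let $0<\eps\le1/200$, and let $c(d,\eps)$ be the least $c$ for which some $F\in\C_s(d,c)$ satisfies
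\[
|F(X)_\ell-\sigma_\ell(X)|\le\eps\|X\|_F,\qquad\forall\,X\in\RR^{d\times d},\ \ell\in[d].
\]
Then $c(d,\eps)\asymp\min\{d/\eps^2,d^2\}$. The lower bound holds even if only $\ell=1$ is required.
\end{thm}

\subsection{The case of few channels}

For a subspace $L\subset\RR^b$, let $\mathcal A(L,\rho)$ be the compact set of symmetric matrices $0\preceq A\preceq I$ with rank at most $\rho$ and range in $L$. The next lemma says that a continuous map on this set with few coordinates has a fiber that correlates with a typical projection of rank $\rho$. Its proof is in Appendix A.

\begin{lem}\label{lem:fiber}
Let $\dim L\ge b/2$, $1\le\rho\le b/4$ and $1\le q\le\rho b/100$. Every continuous map $\phi:\mathcal A(L,\rho)\to\RR^q$ has a nonempty fiber $\Z$ such that
\[
\EE\max_{A\in\Z}\la A,P\ra\ge\rho/25,
\]
where $P$ is a uniformly random orthogonal projection of rank $\rho$ in $\RR^b$.
\end{lem}

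From such fibers we assemble matrices that have the same output and very different spectra.

\begin{prop}\label{prop:pairs}
Let $F\in\C_s(d,c)$, and let $n,\rho\ge1$ be integers with
\begin{equation}\label{eq:cond}
16sn^2\rho\le d,\qquad 400s^3nc\le\rho d.
\end{equation}
For each of the following two properties, there are $X,X'\in\RR^{d\times d}$ that have the property and satisfy $F(X)=F(X')$ and $\|X\|_F,\|X'\|_F\le n\sqrt\rho$.
\begin{enumerate}
\item[(a)] $\rank X\le n^2\rho$, $\ \sigma_1(X)\le1$, and $\sum_{i\le\rho}\sigma_i(X')\ge n\rho/25$.
\item[(b)] $\rank X\le\rho$, $\ \sigma_1(X)\le n$, and $\sum_{i\le n^2\rho}\sigma_i(X')\ge n^2\rho/25$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $b=2^k$ with $d/(4sn)<b\le d/(2sn)$. By \eqref{eq:cond}, $n\rho\le b/4$ and $s^2c\le\rho b/100$. Divide the input into cells of size $b\times b$. By induction on $k$, position $(i,j)$ after stage $k$ depends only on the rows from $(i-1)b+1$ to $(i-1)b+1+(s-1)(b-1)$, and on the analogous columns. It thus depends only on the window of cells with indices in $[i,i+s-2]\times[j,j+s-2]$. If this window lies inside the input, no padded entry is read at any stage, so the channel vector is a continuous function of the window that does not depend on $(i,j)$.

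Given an $n\times n$ array $(A_{uv})$ of $b\times b$ matrices, place $A_{uv}$ in cell $((s-1)u,(s-1)v)$ and put zeros elsewhere. This input has the same nonzero singular values as the block matrix $(A_{uv})$, and we identify the two. A window contains at most one occupied cell. Each occupied cell belongs to $(s-1)^2$ windows, and they all lie inside the input because $(s-1)n+s-2\le d/b$. Listing their channel vectors gives a continuous map $\phi:\RR^{b\times b}\to\RR^q$, with $q\le s^2c$, such that $F((A_{uv}))$ is determined by the values $\phi(A_{uv})$. Below, the index $u+v$ is taken modulo $n$.

(a) For $a=1,\dots,n$ in turn, let $L_a$ be the orthogonal complement of the ranges of $A_1,\dots,A_{a-1}$. Its dimension is at least $b-n\rho\ge b/2$. Take the fiber $\Z_a\subset\mathcal A(L_a,\rho)$ from Lemma~\ref{lem:fiber}, and choose any $A_a\in\Z_a$. The matrix $X=(A_{u+v})$ is symmetric and has rank at most $n^2\rho$. Since the ranges of the $A_a$ are orthogonal, $X^2$ is block diagonal with blocks $\sum_aA_a^2\preceq I$. Hence $\sigma_1(X)\le1$.

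By linearity of expectation, there are a single projection $P$ of rank $\rho$ and matrices $A_a'\in\Z_a$ with $\sum_a\la A_a',P\ra\ge n\rho/25$. Put $X'=(A'_{u+v})$, so that $F(X')=F(X)$. The array $T$ with all blocks equal to $P/n$ is an orthogonal projection of rank $\rho$. Von Neumann's trace inequality gives
\[
\sum_{i\le\rho}\sigma_i(X')\ge\la X',T\ra=\sum_a\la A'_a,P\ra\ge n\rho/25.
\]

(b) Take the fiber $\Z$ from Lemma~\ref{lem:fiber} with $L=\RR^b$. Let all blocks of $X$ equal one element of $\Z$. Then $\rank X\le\rho$ and $\sigma_1(X)\le n$. Apply a common uniformly random rotation to $n$ mutually orthogonal projections of rank $\rho$. Each becomes uniformly distributed, so there are mutually orthogonal projections $P_1,\dots,P_n$ of rank $\rho$ and matrices $A'_a\in\Z$ with $\sum_a\la A'_a,P_a\ra\ge n\rho/25$. Put $X'=(A'_{u+v})$ and $T=(P_{u+v})$. As in (a), $\sigma_1(T)\le1$ and $\rank T\le n^2\rho$. Therefore $\sum_{i\le n^2\rho}\sigma_i(X')\ge\la X',T\ra\ge n^2\rho/25$.

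In both cases there are $n^2$ blocks, each of Frobenius norm at most $\sqrt\rho$.
\end{proof}

\begin{remark}
The proof uses only continuity, locality and weight sharing in the first $k$ stages. All our lower bounds therefore hold for any continuous activation and any read-out. Applying the proposition to $X\mapsto F(\lambda X)$ shows that they also hold when the inputs are restricted to a neighborhood of zero.
\end{remark}

\subsection{The case of many channels}

We describe networks by the information that they keep about each square region. In what follows, homogeneous means positively homogeneous of degree one.

\begin{defn}
A summary of length $q$ is a family of continuous homogeneous maps $\Phi_k:\RR^{2^k\times2^k}\to\RR^{q_k}$, $1\le k\le J$, with $q_k\le q$, such that for $k\ge2$ the value $\Phi_k(X)$ is determined by the values of $\Phi_{k-1}$ on the four quadrants of $X$, taken in order.
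\end{defn}

\begin{lem}\label{lem:realize}
For every summary of length $q$ and every $\eta>0$, there is $F\in\C_s(d,11(q+1))$ with $|F(X)-\Phi_J(X)|\le\eta\|X\|_F$ for all $X$.
\end{lem}

\begin{lem}[{\cite{Roth,FS}}]\label{lem:code}
For integers $\rho\ge0$ and $b\ge1$, there is a linear map $\RR^{b\times b}\to\RR^{4\rho b}$ that is injective on the matrices of rank at most $\rho$.
\end{lem}

Both lemmas are proved in Appendix B. We call the image of a matrix under the map of Lemma~\ref{lem:code} its \emph{code}. Unlike singular vectors, the code depends continuously on the matrix.

Let $\mathcal B_k$ be the partition of $[d]\times[d]$ into squares of side $2^k$, the \emph{blocks of level $k$}. Write $Y_B$ for the submatrix of $Y$ on a block $B$, and set
\[
[Y]_{k,p}=\Bigl(\sum_{B\in\mathcal B_k}\|Y_B\|_p^2\Bigr)^{1/2}.
\]
With $n=2^{J-k}$ and $\beta=|1/2-1/p|$, the inequalities of Bhatia and Kittaneh \cite{BK} state that
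\begin{equation}\label{eq:BK}
\begin{aligned}
\|Y\|_p&\le[Y]_{k,p}\le n^{2\beta}\|Y\|_p&&\text{for }2\le p\le\infty,\\
[Y]_{k,p}&\le\|Y\|_p\le n^{2\beta}[Y]_{k,p}&&\text{for }1\le p\le2.
\end{aligned}
\end{equation}
Applied inside each block, the first of them shows that $[Y]_{k,\infty}$ is nonincreasing in $k$.

For $Y=\sum_i\sigma_iu_iv_i^T$ and an integer $\rho\ge1$, define the shrinkage $S_\rho(Y)=\sum_i(\sigma_i-\sigma_\rho)_+u_iv_i^T$. This map is continuous and homogeneous, and its values have rank less than $\rho$. With $\theta=\sigma_\rho(Y)$, the residual $R=Y-S_\rho(Y)$ satisfies
\begin{equation}\label{eq:res}
\|R\|_\infty=\theta,\quad\|R\|_F^2\ge\rho\theta^2,\quad\rank R\le\rank Y,\quad\la R,S_\rho(Y)\ra=\theta\|S_\rho(Y)\|_1.
\end{equation}

Fix integers $r\ge1$ and $1\le K\le J$, and let $\rho_k=8r2^{K-k}$. Starting from $Y_0=X$, obtain $Y_k$ by applying $S_{\rho_k}$ to every block of level $k$ of $Y_{k-1}$. Put
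\[
R_k=Y_{k-1}-Y_k,\qquad\widehat X=Y_K,\qquad\E=\Bigl(\sum_{k=1}^K\|R_k\|_F^2\Bigr)^{1/2}.
\]
For $B\in\mathcal B_k$ with $k\le K$, we store the code of $(Y_k)_B$ and the number $(\sum_{l\le k}\|(R_l)_B\|_F^2)^{1/2}$. These data are continuous homogeneous functions of $X_B$, and they are determined by the data of the four quadrants. The rank bound halves whenever the side doubles, so their length is
\begin{equation}\label{eq:length}
4\rho_k2^k+1=32r2^K+1
\end{equation}
at every level. The same geometric decay keeps the error independent of the depth.

\begin{lem}\label{lem:shrink}
For every $X$ we have $\E\le2\tau_r(X)$, $\ \|X-\widehat X\|_F\le4\E$, and $[X-\widehat X]_{K,\infty}\le\E/(2\sqrt r)$.
\end{lem}

\begin{proof}
Consider one shrinkage $S=S_\rho(Y)$, $R=Y-S$, and let $\rank Z\le r$. Pairing with the partial isometry in the polar decomposition of $Z$ gives $\|Z\|_1\le\|S\|_1+\sqrt r\|S-Z\|_F$. By \eqref{eq:res},
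\[
\la R,S-Z\ra\ge\theta(\|S\|_1-\|Z\|_1)\ge-\sqrt{r/\rho}\,\|R\|_F\|S-Z\|_F.
\]
Expanding $\|R+(S-Z)\|_F^2$ now yields
\[
\|Y-Z\|_F^2\ge\tfrac12\|R\|_F^2+(1-2r/\rho)\|S-Z\|_F^2.
\]
Let $Z$ be a best approximation of $X$ of rank at most $r$, and let $e_k=\|Y_k-Z\|_F$. Every block of $Z$ has rank at most $r$. Summing over $\mathcal B_k$, we obtain $e_{k-1}^2\ge\frac12\|R_k\|_F^2+(1-2r/\rho_k)e_k^2$. Since $\sum_k1/\rho_k\le1/(4r)$, the products $\pi_k=\prod_{l\le k}(1-2r/\rho_l)$ are at least $1/2$. Multiplying by $\pi_{k-1}$ and telescoping gives $\E^2/4\le e_0^2=\tau_r(X)^2$.

By \eqref{eq:res}, $[R_k]_{l,\infty}\le[R_k]_{k,\infty}\le\rho_k^{-1/2}\|R_k\|_F$ for $l\ge k$. The third claim follows from $X-\widehat X=\sum_kR_k$ and the Cauchy--Schwarz inequality.

For $l\ge2$, the blocks of level $l$ of $R_l$ have rank at most $4\rho_{l-1}=8\rho_l$. Hence, for $1\le k<l\le K$,
\[
|\la R_k,R_l\ra|\le[R_k]_{l,\infty}[R_l]_{l,1}\le\sqrt8\,2^{-(l-k)/2}\|R_k\|_F\|R_l\|_F.
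\]
Thus $\|X-\widehat X\|_F^2\le(1+2\sqrt8\sum_{i\ge1}2^{-i/2})\E^2\le16\E^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Take $K=J$ and $r=\lceil4/\eps^2\rceil$. By Weyl's inequality and Lemma~\ref{lem:shrink},
\[
|\sigma_\ell(X)-\sigma_\ell(\widehat X)|\le\tau_r(X)/\sqrt r\le\tfrac\eps2\|X\|_F.
\]
Use the stored data for $k<J$, and let $\Phi_J(X)=(\sigma_\ell(\widehat X))_{\ell\in[d]}$. By \eqref{eq:length} and Lemma~\ref{lem:realize} with $\eta=\eps/2$, $O(d/\eps^2)$ channels suffice. Storing each block in full shows that $O(d^2)$ channels also suffice.

For the lower bound we may assume $d\ge40000s$. Let $F\in\C_s(d,c)$ have the required accuracy for $\ell=1$. Take $n=50$ and $\rho=\lfloor\min\{(200\eps)^{-2},d/(40000s)\}\rfloor\ge1$. If $20000s^3c\le\rho d$, then Proposition~\ref{prop:pairs}(a) gives $X,X'$ with the same output and with $\sigma_1(X')-\sigma_1(X)\ge1$. But the accuracy of $F$ bounds this difference by $100\eps\sqrt\rho\le1/2$. Hence $c>\rho d/(20000s^3)$.
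\end{proof}

\section{Approximation Analysis}\label{sec:approx}

We now consider relative error. For a unitarily invariant norm $N$ on $\RR^{d\times d}$, that is, a norm depending only on the singular values, define
\[
\alpha_N(d,c)=\inf\{\alpha:\ \text{some }F\in\C_s(d,c)\text{ has }N(X)\le F(X)\le\alpha N(X)\text{ for all }X\}.
\]
Letting $\eta\to0$ in Lemma~\ref{lem:realize}, we see that a summary of length $q$ with $N\le\Phi_J\le\alpha N$ gives $\alpha_N(d,11(q+1))\le\alpha$. In particular, multiples of $\|X\|_F$ are available as estimates with $22$ channels.

\begin{thm}\label{thm:schatten}
Let $1\le p\le\infty$, $N=\|\cdot\|_p$ and $22\le c\le d^2$. Then, uniformly in $p$,
\[
\alpha_N(d,c)\asymp\min\bigl\{d,\,(d^2/c)^{2/3}\bigr\}^{|1/2-1/p|}.
\]
\end{thm}

For $p=1$ and $p=\infty$ the right side is $\min\{\sqrt d,(d^2/c)^{1/3}\}$. So $\sqrt d$ channels do no better, up to a constant, than reporting the Frobenius norm. Since $O(d^2)$ channels achieve any factor above $1$, it also follows that a factor $\alpha$ takes $\asymp d^2/\alpha^3$ channels for $2\le\alpha\le\kappa\sqrt d$, where $\kappa>0$ depends only on $s$.

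For a general norm $N$, let $\varphi(t)$ be the norm of an orthogonal projection of rank $t\in[d]$, and let $\psi(t)=\varphi(t)/\sqrt t$. Thus $\psi(t)$ is the norm of a matrix with $t$ equal nonzero singular values and Frobenius norm one. Call a pair $t\le t'$ in $[d]$ \emph{$c$-close} if $t=t'$ or $c^2t'\le d^2t^3$. Set
\[
\Delta_N(d,c)=\max\Bigl\{\frac{\psi(t)}{\psi(t')},\ \frac{\psi(t')}{\psi(t)}\ :\ t\le t'\text{ is $c$-close}\Bigr\}.
\]

\begin{thm}\label{thm:general}
There is an absolute constant $C$ such that, for every unitarily invariant norm $N$ and every $c\ge22$,
\[
\frac{\Delta_N(d,c)}{20000s^3}\le\alpha_N(d,c)\le2^{C\sqrt J}\Delta_N(d,c).
\]
\end{thm}

We use some elementary facts about such norms. The norm $N$ is monotone in the singular values, and it does not increase when they are averaged. Hence $\varphi(t)$ is nondecreasing and $\varphi(t)/t$ is nonincreasing, which gives
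\begin{equation}\label{eq:psi}
\sqrt{t/t'}\le\psi(t')/\psi(t)\le\sqrt{t'/t},\qquad t\le t'.
\end{equation}
Averaging the first $t$ singular values gives the first inequality below, and grouping the singular values dyadically gives the second:
\begin{equation}\label{eq:norm}
\frac{\varphi(t)}t\sum_{i\le t}\sigma_i(Y)\le N(Y)\le(J+1)\max_{i\in[d]}\sigma_i(Y)\varphi(i).
\end{equation}
We prove the lower bound of Theorem~\ref{thm:general} here, and its upper bound in Appendix C.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:general}]
Suppose that $N\le F\le\alpha N$ with $F\in\C_s(d,c)$. Let $t\le t'$ be $c$-close, and put $\rho=t$ and $n=\lfloor\sqrt{t'/t}/(400s^3)\rfloor$. If $n=0$, both ratios of $\psi(t)$ and $\psi(t')$ are at most $400s^3\le400s^3\alpha$ by \eqref{eq:psi}.

If $n\ge1$, then $16sn^2\rho\le t'\le d$ and $400s^3nc\le c\sqrt{t'/t}\le\rho d$, so \eqref{eq:cond} holds. Each pair in Proposition~\ref{prop:pairs} satisfies $N(X')\le F(X')=F(X)\le\alpha N(X)$. By \eqref{eq:norm}, the pairs (a) and (b) give, respectively,
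\[
n\varphi(\rho)/25\le\alpha\varphi(n^2\rho),\qquad\varphi(n^2\rho)/25\le\alpha n\varphi(\rho).
\]
So $\psi(t)$ and $\psi(n^2t)$ agree within a factor $25\alpha$. Since $1\le t'/(n^2t)\le(800s^3)^2$, \eqref{eq:psi} shows that $\psi(t)$ and $\psi(t')$ agree within a factor $20000s^3\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schatten}]
Let $\beta=|1/2-1/p|$. Here $\psi(t)=t^{1/p-1/2}$. The pair $t=\lceil(c^2/d)^{1/3}\rceil$, $t'=d$ is $c$-close, and $t'/t\ge\frac12\min\{d,(d^2/c)^{2/3}\}$. The lower bound follows from that of Theorem~\ref{thm:general}.

For the upper bound, let $n\ge1$ be a power of two with $n^2\le d$. Apply Lemma~\ref{lem:shrink} with $2^K=d/n$ and $r=d/n^2$, and write $D=X-\widehat X$. Above level $K$ we keep only the contributions of each block to $[\widehat X]_{K,p}$ and to $\E$. Each of these is merged by taking the root of a sum of squares. By \eqref{eq:length}, any linear combination $G$ of the two quantities is the last map of a summary of length $32d^2/n^3+1$. This requires at most $400d^2/n^3$ channels.

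If $p\ge2$, take $G=[\widehat X]_{K,p}+4r^{-\beta}\E$. H\"older's inequality and Lemma~\ref{lem:shrink} give
\[
[D]_{K,p}\le[D]_{K,\infty}^{2\beta}\|D\|_F^{1-2\beta}\le4r^{-\beta}\E.
\]
Also $\E\le2\|X\|_F\le2d^\beta\|X\|_p$. By \eqref{eq:BK},
\[
\|X\|_p\le[X]_{K,p}\le G\le[X]_{K,p}+8r^{-\beta}\E\le17n^{2\beta}\|X\|_p.
\]

If $p\le2$, take $G=n^{2\beta}[\widehat X]_{K,p}+4d^\beta\E$. Then $\|X\|_p\le\|\widehat X\|_p+d^\beta\|D\|_F\le G$. From $\tau_r(X)^2\le\sigma_r(X)^{2-p}\|X\|_p^p$ and $\sigma_r(X)\le r^{-1/p}\|X\|_p$ we get $\E\le2r^{-\beta}\|X\|_p$. For $B\in\mathcal B_K$, let $Q$ be the orthogonal projection onto the range of $\widehat X_B$. Then $\rank Q<8r$ and $\widehat X_B=QX_B-QD_B$, so $\|\widehat X_B\|_p\le\|X_B\|_p+(8r)^\beta\|D_B\|_F$. Hence
\[
[\widehat X]_{K,p}\le\|X\|_p+4(8r)^\beta\E\le24\|X\|_p,\qquad G\le32n^{2\beta}\|X\|_p.
\]

Finally, let $n$ be the least power of two with $n^3\ge400d^2/c$, so that $n\le15(d^2/c)^{1/3}$. A multiple of the Frobenius norm always achieves the factor $d^\beta$. If $n^2>d$, this is at most $n^{2\beta}$. Otherwise the construction above achieves $32n^{2\beta}$. In both cases $\alpha_N(d,c)\le\min\{d^\beta,32n^{2\beta}\}$, as required.
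\end{proof}

\section{Discussion and Conclusion}

The construction in \cite[Corollary 4]{LFZ} is, to our knowledge, the only earlier result on extracting the singular values of the input with these networks. The closest quantitative results concern randomized linear sketches. There the spectral norm can be estimated within a factor $\alpha$ from $O(d^2/\alpha^4)$ measurements, by Andoni and Nguyen \cite{AN}, and Li and Woodruff \cite{LW} proved this optimal. See Yang \cite{Yang} for recent bounds on other Schatten norms in that model. Such a sketch is linear and global, and it may fail with constant probability. Our networks are nonlinear and local, and they must succeed on every input, so bounds do not transfer directly between the two models. Theorem~\ref{thm:schatten} shows that the answers differ by a factor of order $\alpha$, which can be as large as order $\sqrt d$.

Topological lower bounds for continuous encodings usually rest on the Borsuk--Ulam theorem, as in \cite{DHM}. Here that theorem gives a block $A\ne0$ of side about $\sqrt c$ with $\phi(A)=\phi(-A)$. Comparing a constant sign pattern with a Hadamard pattern then gives only $c\gtrsim d^2/\alpha^4$. The waist inequality \cite{Gromov,Klartag} reaches the sharp exponent because it lets us vary the ranges of the blocks, and not just their signs. The comparison of equal inputs with very different ones is familiar from deterministic streaming lower bounds for vectors \cite{AMS,CK}. Describing all symmetric norms by one parameter is in the spirit of \cite{BBCKY}, where the model and the parameter are different.

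Our summaries are a continuous version of mergeable summaries \cite{ACHPWY}. Recursive low rank truncation of block matrices was analyzed by Hackbusch \cite{Hackbusch} and by Iwen and Ong \cite{IO}, with worst-case bounds that grow with the number of levels. We took the idea of shrinking by an adaptive threshold from Liberty's Frequent Directions \cite{Liberty}. The fact that thresholding is almost nonexpansive toward much sparser targets appears in \cite{SL}. Lemma~\ref{lem:shrink} combines these ideas with the observation that a fixed number of channels leaves room for larger ranks in smaller blocks.

In conclusion, the number of channels determines how well a DCNN can tell concentrated spectra from spread ones. The scale for separating ranks $t$ and $t'\gg t$ is $dt\sqrt{t/t'}$ channels, and this scale governs every unitarily invariant norm. Two questions remain open. We do not know how many pointwise layers are needed to attain the optimal number of channels. We also do not know whether the factor $2^{C\sqrt J}$ in Theorem~\ref{thm:general} can be replaced by a power of $J$.

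\section{Appendix A}

We use Gromov's Gaussian waist inequality \cite{Gromov}, in the form stated and proved in \cite[Theorem 1.1]{Klartag}.

\begin{lem}\label{lem:waist}
Let $1\le q\le m$ and let $f:\RR^m\to\RR^q$ be continuous. Then $f$ has a fiber $\mathcal F$ such that
\[
\Pr\{\operatorname{dist}(g_m,\mathcal F)\le t\}\ge\Pr\{|g_q|\le t\},\qquad\forall\,t>0,
\]
where $g_m$ and $g_q$ are standard Gaussian vectors in $\RR^m$ and $\RR^q$. In particular, $\EE\operatorname{dist}(g_m,\mathcal F)^2\le q$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:fiber}]
Let $\Pi$ be the orthogonal projection onto $L$. For $G\in\RR^{b\times\rho}$ define
\[
H=H(G)=\Pi G/\sqrt b,\qquad M=I_\rho+H^TH,\qquad A(G)=HM^{-1}H^T.
\]
Then $A(G)\in\mathcal A(L,\rho)$, and it depends continuously on $G$. For $U\in\RR^{b\times\rho}$ and $t>0$, expanding $\|M^{-1/2}H^TU-tM^{1/2}\|_F^2\ge0$ gives
\begin{equation}\label{eq:square}
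\la A(G),UU^T\ra\ge2t\la U,H(G)\ra-t^2\bigl(\rho+\|H(G)\|_F^2\bigr).
\end{equation}
Apply Lemma~\ref{lem:waist} to $G\mapsto\phi(A(G))$. Let $\mathcal F$ be the resulting fiber, and let $\Z$ be the fiber of $\phi$ containing $A(\mathcal F)$.

Now let $G$ be standard Gaussian and put $\delta=\operatorname{dist}(G,\mathcal F)/\sqrt b$. Then $\EE\delta^2\le q/b\le\rho/100$. Let $G=UT$ be the QR decomposition with positive diagonal. The matrix $U$ is a uniformly random orthonormal $\rho$-frame independent of $T$, so $P=UU^T$ is a uniformly random projection of rank $\rho$. The entry $T_{ii}$ has the $\chi_{b-i+1}$ distribution, whose variance is at most $1$. Thus $\EE T_{ii}\ge\sqrt{b-\rho}$. Since $\EE\,U^T\Pi U=(\dim L/b)I_\rho$,
\[
\EE\la U,H(G)\ra\ge\tfrac12\rho\sqrt{1-\rho/b}\ge0.43\rho.
\]
Apply \eqref{eq:square} at a point of the closed set $\mathcal F$ nearest to $G$. As $\|U\|_F=\sqrt\rho$, we obtain
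\[
\max_{A\in\Z}\la A,P\ra\ge2t\bigl(\la U,H(G)\ra-\sqrt\rho\,\delta\bigr)-t^2\Bigl(\rho+\bigl(\|G\|_F/\sqrt b+\delta\bigr)^2\Bigr).
\]
We have $\sqrt\rho\,\EE\delta\le0.1\rho$, and Minkowski's inequality gives $\EE(\|G\|_F/\sqrt b+\delta)^2\le1.21\rho$. So the right side has expectation at least $(0.66t-2.21t^2)\rho$. For $t=0.15$ this exceeds $\rho/25$.
\end{proof}

\section{Appendix B}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Append $\|X\|_F$ to every $\Phi_k(X)$. This gives a summary $(\bar\Phi_k)$ of length $\bar q=q+1$. Let $\Psi_1(X)$ list the four entries of a $2\times2$ matrix $X$. For $k\ge2$, let $\Psi_k(X)$ list the values of $\bar\Phi_{k-1}$ on the quadrants of $X$. Each $\Psi_k$ is continuous and homogeneous, and it is proper because $|\Psi_k(X)|\ge\|X\|_F$. Its image is therefore a closed cone, and $\Psi_k$ is a quotient map onto this cone. Hence $\bar\Phi_k=f_k\circ\Psi_k$ for a continuous homogeneous map $f_k$ on the cone. We extend $f_k$ to the whole space by applying Tietze's theorem on the unit sphere and then using homogeneity.

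Consider the differences of two maxima of finitely many linear forms. They form a vector lattice, and they take arbitrary prescribed values at any two distinct points of the unit sphere. By the lattice version of the Stone--Weierstrass theorem, they are dense in the continuous functions on the sphere. So $f_k$ is a limit, uniformly on bounded sets, of maps $g_k$ whose coordinates have this form.

One stage computes such a $g_k$ exactly, by the running maximum construction of Hanin \cite{Hanin}. Represent a real number $z$ by the two channels $z_+$ and $(-z)_+$, so that any linear update takes one layer. The stride two layer, with filters supported in their upper left $2\times2$ corner, gathers the vector $x$ of at most $4\bar q$ inputs. The pointwise layers carry $x$, at most $\bar q$ accumulators, and one nonnegative register $u$. For linear forms $\ell_1,\ell_2,\dots$, the recursion
\[
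u_1=0,\qquad u_{i+1}=(u_i+\ell_i(x)-\ell_{i+1}(x))_+
\]
gives $\max_{j\le i}\ell_j(x)=\ell_i(x)+u_i$. Each completed maximum is added to or subtracted from an accumulator, and the register is reset. This uses at most $10\bar q+1\le11\bar q$ channels.

As $g_k\to f_k$ for all $k$, the output converges to $\bar\Phi_J$ uniformly on $\{\|X\|_F=1\}$. Both maps are homogeneous, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Record the sums $\sum_{i+j=m}i^eY_{ij}$ for $2\le m\le2b$ and $0\le e<2\rho$. There are at most $4\rho b$ of them. Let $D\ne0$ have rank at most $2\rho$, and let $m$ be least such that $D$ has a nonzero entry with $i+j=m$. The rows and columns of these nonzero entries form a triangular submatrix with nonzero diagonal, so there are at most $2\rho$ such entries. By the Vandermonde determinant, some recorded sum of $D$ is nonzero. Applying this to the difference of two matrices of rank at most $\rho$ proves injectivity.
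\end{proof}

\section{Appendix C}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:general}]
By \eqref{eq:norm},
\begin{equation}\label{eq:sv}
\sigma_t(X)\le\frac{N(X)}{\sqrt t\,\psi(t)},\qquad t\in[d].
\end{equation}
Hence $\|X\|_F\le\sqrt{J+1}\,N(X)/\min\psi$. Also $N(X)\le(J+1)\|X\|_F\max\psi$ by \eqref{eq:norm}. A multiple of the Frobenius norm thus achieves the factor $(J+1)^{3/2}\max\psi/\min\psi$. This settles the case $c\le\sqrt d$, in which all pairs are $c$-close. By \eqref{eq:psi} it also settles the case of bounded $d$. With $g=\lceil\sqrt J\rceil$, we may therefore assume that $c'=c/(100g4^g)\ge1$.

\emph{The summary.} We shrink only at levels $k_1<\dots<k_m=J$, chosen so that $m\le g$ and $k_j-k_{j-1}\le g$, where $k_0=0$. Put
\[
\gamma=c'/d,\qquad n_j=2^{J-k_j},\qquad\rho_j=\lceil\gamma n_j\rceil.
\]
Starting from $Y_0=X$, obtain $Y_j$ by applying $S_{\rho_j}$ to each block of level $k_j$ of $Y_{j-1}$. Let $R_j=Y_{j-1}-Y_j$ and $\theta_j=[R_j]_{k_j,\infty}$. The blocks of level $k_j$ of $Y_j$ have rank at most $\gamma n_j$, including for $j=0$. Their codes thus have length at most $4c'$.

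For a block of level $k$, let $j$ be largest with $k_j\le k$. Store the codes of $Y_j$ on its sub-blocks of level $k_j$, together with its contributions to $\theta_1,\dots,\theta_j$. This is a summary of length $q\le4^{g+1}c'+g$, and $11(q+1)\le c$. Its last value determines $Y_m$ and all the $\theta_j$. If $\rho_j>d$, then $R_j=0$, and we omit such indices from now on.

Let $I_j=\{t\in[d]:\rho_j\le t\le n_j^2\rho_j\}$. Let $M_j$ and $\mu_j$ be the maximum and minimum of $\psi$ on $I_j$, and put $w_j=\sqrt{\rho_j}M_j$. For $t\le t'$ in $I_j$ we have $t'\le n_j^2t\le t^3/\gamma^2$, so the pair is $c'$-close. Hence $M_j/\mu_j\le\Delta'$, where $\Delta'=\Delta_N(d,c')$. Moreover, $w_j\le w_i$ for $i<j$. Indeed, any $t\in I_j$ either lies in $I_i$, or satisfies $t<\rho_i$, and in the latter case $\sqrt{\rho_j}\psi(t)\le\varphi(t)\le\varphi(\rho_i)\le w_i$.

\emph{The residuals.} The blocks of level $k_j$ of $R_j$ have rank at most $4^g\gamma n_{j-1}\le8^g\rho_j$. Therefore
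\[
\|R_j\|_\infty\le\theta_j,\qquad\|R_j\|_F\le8^{g/2}\sqrt{\rho_j}\,\theta_j,\qquad\rank R_j\le8^gn_j^2\rho_j.
\]
For $t\le\rho_j$ we get $\sigma_t(R_j)\varphi(t)\le w_j\theta_j$. For $\rho_j<t\le\rank R_j$, \eqref{eq:psi} gives $\psi(t)\le8^{g/2}M_j$, and so $\sigma_t(R_j)\varphi(t)\le\|R_j\|_F\psi(t)\le8^gw_j\theta_j$. By \eqref{eq:norm},
\begin{equation}\label{eq:NR}
N(R_j)\le(J+1)8^gw_j\theta_j.
\end{equation}

\emph{The thresholds.} Let $\theta_j^*=(\sum_{B\in\mathcal B_{k_j}}\sigma_{\rho_j}(X_B)^2)^{1/2}$. Fix $j$, and write $\rho=\rho_j$, $n=n_j$ and $a=\lceil\rho/2\rceil$. Split the singular value decomposition as $X=X_1+X_2+X_3$, according to the indices $t<a$, $\ a\le t\le n^2\rho$, and $t>n^2\rho$. Since $\rank X_1<a$ and $\rho-a+1\ge\rho/2$, Weyl's inequalities give
\[
\sigma_\rho(X_B)\le\sqrt{2/\rho}\,\|(X_2)_B\|_F+\|X_3\|_\infty.
\]
By \eqref{eq:psi}, $\psi(t)\ge\mu_j/\sqrt2$ on the indices of $X_2$. Then \eqref{eq:sv} gives $\|X_2\|_F\le\sqrt{2(J+1)}\,N(X)/\mu_j$. If $X_3\ne0$, then $n^2\rho\in I_j$, and \eqref{eq:sv} gives $n\sqrt\rho\,\|X_3\|_\infty\le N(X)/\mu_j$. Taking the $\ell_2$ norm over the $n^2$ blocks, we find
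\[
w_j\theta_j^*\le3\sqrt{J+1}\,\Delta'N(X).
\]
By Weyl's inequality again, $\theta_j\le\theta_j^*+[X-Y_{j-1}]_{k_j,\infty}\le\theta_j^*+\sum_{i<j}\theta_i$. Put $V_j=\sum_{i\le j}w_i\theta_i$. Since the weights are nonincreasing, $V_j\le2V_{j-1}+w_j\theta_j^*$. Hence $V_m\le3\cdot2^g\sqrt{J+1}\,\Delta'N(X)$.

\emph{The estimate.} Take $G=N(Y_m)+(J+1)8^gV_m$ as the last map of the summary. By \eqref{eq:NR},
\[
N(X)\le G\le N(X)+2(J+1)8^gV_m\le2^{O(\sqrt J)}\Delta'N(X).
\]
It remains to compare $\Delta'$ with $\Delta_N(d,c)$. Let $\lambda=c/c'=2^{O(\sqrt J)}$. If $t\le t'$ is $c'$-close and $t''=\max\{t,\lfloor t'/\lambda^2\rfloor\}$, then $t\le t''$ is $c$-close and $1\le t'/t''\le2\lambda^2$. By \eqref{eq:psi}, $\Delta'\le\sqrt2\,\lambda\,\Delta_N(d,c)$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACHPWY} P.~K. Agarwal, G. Cormode, Z. Huang, J.~M. Phillips, Z. Wei and K. Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.} 38, 2013.
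\bibitem{AMS} N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.} 58, 1999.
\bibitem{AN} A. Andoni and H.~L. Nguyen. Eigenvalues of a matrix in the streaming model. \emph{SODA}, 2013.
\bibitem{BK} R. Bhatia and F. Kittaneh. Norm inequalities for partitioned operators and an application. \emph{Math. Ann.} 287, 1990.
\bibitem{BBCKY} J. B{\l}asiok, V. Braverman, S.~R. Chestnut, R. Krauthgamer and L.~F. Yang. Streaming symmetric norms via measure concentration. \emph{STOC}, 2017.
\bibitem{CK} A. Chakrabarti and S. Kale. Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics. \emph{FOCS}, 2016.
\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
\bibitem{FS} M.~A. Forbes and A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. \emph{STOC}, 2012.
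\bibitem{Gromov} M. Gromov. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13, 2003.
\bibitem{Hackbusch} W. Hackbusch. New estimates for the recursive low-rank truncation of block-structured matrices. \emph{Numer. Math.} 132, 2016.
\bibitem{Hanin} B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. \emph{Mathematics} 7, 2019.
\bibitem{HLX} J. He, L. Li and J. Xu. Approximation properties of deep ReLU CNNs. \emph{Res. Math. Sci.} 9, 2022.
\bibitem{IO} M.~A. Iwen and B.~W. Ong. A distributed and incremental SVD algorithm for agglomerative data analysis on large networks. \emph{SIAM J. Matrix Anal. Appl.} 37, 2016.
\bibitem{Klartag} B. Klartag. Convex geometry and waist inequalities. \emph{Geom. Funct. Anal.} 27, 2017. arXiv:1608.04121.
\bibitem{LFZ} J. Li, H. Feng and D.-X. Zhou. Approximation analysis of CNNs from a feature extraction view. arXiv:2210.09041, 2022.
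\bibitem{LW} Y. Li and D.~P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. \emph{APPROX/RANDOM}, 2016. arXiv:2202.09797.
\bibitem{Liberty} E. Liberty. Simple and deterministic matrix sketching. \emph{KDD}, 2013.
\bibitem{Roth} R.~M. Roth. Maximum-rank array codes and their application to crisscross error correction. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{SL} J. Shen and P. Li. A tight bound of hard thresholding. \emph{J. Mach. Learn. Res.} 18, 2018.
\bibitem{Yang} L.~F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.
\bibitem{Zhou} D.-X. Zhou. Universality of deep convolutional neural networks. \emph{Appl. Comput. Harmon. Anal.} 48, 2020.
\end{thebibliography}

\end{document}
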